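# Exact recovery of the active set in the linear Gaussian model: the minimax threshold for every full-rank design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear Gaussian model with an $n\times p$ design matrix of rank $p$, a known noise covariance and no sparsity constraint. For every such design we determine, up to universal constants, how large the non-null coefficients must be for the active set to be recovered exactly. Thresholding the maximum likelihood estimator requires them to exceed the expected maximum of the estimation errors. The true threshold is instead Sudakov's lower bound for this maximum. It is attained by an explicit estimator, computed in $O(p^2)$ operations from the maximum likelihood estimator and its covariance. We also give a closed formula for signal levels whose geometric mean is minimal among all estimators, up to a universal constant. Finally, recovering the active set with a procedure that strongly controls the familywise error rate costs at most a factor of order $\log\log p$, and for some designs this factor cannot be avoided.

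**Keywords:** Active set, Variable selection, Minimax threshold, Sudakov minoration, Familywise error rate.

## 1 Introduction

We observe

$$Y=X\beta^*+\varepsilon, \tag{1}$$

where the $n\times p$ matrix $X$ has rank $p$ and $\varepsilon\sim\mathcal N(0,\Gamma)$, with $\Gamma$ known and invertible. The maximum likelihood estimator $\hat\beta^{\rm mle}$ is sufficient and has distribution $\mathcal N(\beta^*,\Sigma)$, where $\Sigma=(X^T\Gamma^{-1}X)^{-1}$. The goal is to find the active set $\mathcal A(\beta^*)=\{j\mid\beta_j^*\ne0\}$. This can be done only if the non-null coefficients are not too small. For a vector of signal levels $c\in(0,+\infty)^p$, we therefore set

$$\mathcal B(c)=\{\beta\in\mathbb R^p\mid \forall j,\ \beta_j=0\text{ or }|\beta_j|\ge c_j\},\qquad R(c)=\inf_{\hat{\mathcal A}}\sup_{\beta\in\mathcal B(c)}\mathbb P_\beta\big(\hat{\mathcal A}\ne\mathcal A(\beta)\big).$$

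The infimum is over all estimators, possibly randomized. We ask for which $c$ the risk $R(c)$ is small.

Tardivel et al. [2017, 2021] approach this problem by multiple testing. They select $j$ when $|\hat\beta^{\rm mle}_j|>b_j$, where the rectangle $\prod_j[-b_j,b_j]$ has minimal volume among those of $\mathcal N(0,\Sigma)$-probability $1-\alpha$. This rule controls the familywise error rate (FWER), and it recovers the active set on $\mathcal B(2b)$ with probability at least $1-\alpha$. They prove that no lasso applied to an orthogonalized design yields a smaller volume. Their comparison is restricted to rectangular rules, and the optimal thresholds are characterized only implicitly. Other optimality results for FWER control are also relative to a class, such as monotone procedures [Lehmann et al., 2005] or single-step procedures [Meinshausen et al., 2011].

Optimality among all estimators is well understood for independent errors, where thresholding attains the sharp boundary [Butucea et al., 2018]. Gao and Stoev [2020] obtain the boundary of thresholding procedures for a large class of weakly dependent errors, and prove minimaxity in the independent case. For sparse regression, optimality results are known for random designs [Wainwright, 2009, Ndaoud and Tsybakov, 2020], for nearly sparse Gram matrices [Ji and Jin, 2012], and over classes of dependent designs [Gao and Aragam, 2025]. These works allow $p>n$, which we do not. To our knowledge, however, the threshold for an arbitrary given design was unknown even when the rank is $p$.

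To state our answer, let

$$W_j=\frac{\hat\beta_j^{\rm mle}}{c_j},\qquad \theta_j=\frac{\beta_j^*}{c_j},\qquad Z_j=W_j-\theta_j,\qquad Z_0=0.$$

We equip $[\![0,p]\!]$ with the distance $d(i,j)=\sqrt{\operatorname{var}(Z_i-Z_j)}$. A set is $\delta$-separated if its points are at mutual distances at least $\delta$, and $M(\delta)$ denotes the largest cardinality of such a set. The Sudakov functional is

$$S(c)=\sup_{\delta>0}\ \delta\sqrt{\log M(\delta)}. \tag{2}$$

We prove that, for every design of rank $p$,

$$S(c)\le 1/100\ \Longrightarrow\ R(c)<10^{-5},\qquad\qquad S(c)>100\ \Longrightarrow\ R(c)>1/4. \tag{3}$$

Thresholding at $c_j/2$ needs $\mathbb E\max_j|Z_j|$ to be bounded. The quantity $S(c)$ is, up to a constant, only a lower bound for this expectation. It retains a single scale, whereas the maximum accumulates contributions from all scales [Talagrand, 2014]. By (3), this accumulation is irrelevant for the active set. One can thus recover all the signs even when some of the errors $|\hat\beta_j^{\rm mle}-\beta_j^*|$ are much larger than $c_j$.

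Section 2 treats the independent case, where the two quantities agree. Section 3 states the general result. Section 4 describes the estimator and solves the minimal volume problem among all estimators, up to a constant factor per coordinate. Section 5 determines the worst-case price of FWER control. The least favourable parameters and the proofs are given in two appendices. We have not tried to optimize the numerical constants.

## 2 Independent case

We write $\sigma_j=d(0,j)$ and $\sigma(c)=\max_j\sigma_j$. Two elementary facts hold for every design. First,

$$\sigma(c)\sqrt{\log2}\le S(c). \tag{4}$$

Second, a $\delta$-separated set contains at most one index with $\sigma_j<\delta/2$.

Assume in this section that $\Sigma$ is diagonal, and number the variables so that $\sigma_1\ge\dots\ge\sigma_p$. Put $s=\max_k\sigma_k\sqrt{\log(k+1)}$. The set $[\![0,k]\!]$ is $\sigma_k$-separated. Conversely, if a $\delta$-separated set has $k+1$ points, then $\sigma_k\ge\delta/2$. Hence $s\le S(c)\le2s$. A union bound gives

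$$\mathbb P\Big(\max_j|Z_j|\ge 1/2\Big)\le\sum_{k\ge1}(k+1)^{-1/(8s^2)}.$$

Thus, when $S(c)$ is small, thresholding at $c_j/2$ recovers the active set with high probability. Section 5 shows that this argument has no extension to general designs.

## 3 General case: the threshold is the Sudakov functional

The following theorem makes no assumption on the eigenvalues or on the correlations of $\Sigma$.

**Theorem 1** *Let $X$ have rank $p$ and let $c\in(0,+\infty)^p$.*

*(i) If $S(c)\le1/100$, the estimator $\hat s\in\{-1,0,1\}^p$ of Section 4.1 satisfies*

$$\sup_{\beta\in\mathcal B(c)}\mathbb P_\beta\big(\hat s\ne\operatorname{sign}(\beta)\big)\le\exp\Big(-\frac1{500\,\sigma(c)^2}\Big).$$

*(ii) If $R(c)\le\alpha$ for some $\alpha\in(0,1/4]$, then $S(c)\le100$ and $\sigma(c)\sqrt{\log(1/\alpha)}\le1$.*

Together with (4), this gives (3). Since $S(tc)=S(c)/t$ and $\sigma(tc)=\sigma(c)/t$, we also obtain the minimax signal strength at every confidence level.

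**Corollary 1** *Let $\alpha\in(0,1/4]$ and $T=S(c)+\sigma(c)\sqrt{\log(1/\alpha)}$. Then*

$$T/101\ \le\ \inf\{t>0\mid R(tc)\le\alpha\}\ \le\ 100\,T.$$

The choice $c=(1,\dots,1)$ corresponds to the usual beta-min condition. The choice $c_j=\operatorname{se}(\hat\beta_j^{\rm mle})$ measures the signals in standard errors. Because the upper bound concerns the signs and the lower bound concerns the active set, these two problems have thresholds of the same order.

## 4 A new estimator and signal levels of minimal volume

### 4.1 The estimator

There are two ways to decide the sign of $\theta_j$. One can compare $W_j$ with $\pm1/2$. One can also copy the decision made for an earlier variable $i$, because on $\mathcal B(c)$

$$|\theta_i-\theta_j|<1\ \Longrightarrow\ \operatorname{sign}(\theta_i)=\operatorname{sign}(\theta_j). \tag{5}$$

Copying involves only the error $Z_i-Z_j$, which may be much smaller than $Z_j$. Moreover, a sign is passed on exactly, so small errors do not add up along a chain of copies. The difficulty is that the suitable partner $i$ depends on the unknown $\theta$, and choosing it from the data creates a selection bias.

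We make this choice through scores $H_1,\dots,H_p$. For $j=1,\dots,p$ in turn, we proceed as follows.

1. Compute

$$K_{0j}=\frac{\big||W_j|-1/2\big|}{\sigma_j},\qquad K_{ij}=\min\left\{\frac{1/2-|W_i-W_j|}{d(i,j)},\ \frac1{d(i,j)}-H_i\right\}\quad(1\le i<j). \tag{6}$$

2. Set $H_j=\max_{0\le i<j}K_{ij}$, and let $\pi(j)$ be the smallest index reaching this maximum.

3. If $\pi(j)=0$, set $\hat s_j=\operatorname{sign}(W_j)\mathbb 1_{\{|W_j|>1/2\}}$. Otherwise set $\hat s_j=\hat s_{\pi(j)}$.

The estimated active set is $\{j\mid\hat s_j\ne0\}$. All denominators are positive because $\Sigma$ is invertible, and the order of the variables is arbitrary. Given $\hat\beta^{\rm mle}$ and $\Sigma$, the cost is $O(p^2)$. Multiplying $\Gamma$ by a scalar multiplies all the scores by a common factor. For a given $c$, the estimator therefore requires $\Gamma$ only up to a scalar.

Two properties of (6) drive the proof. The recursion uses only minima, maxima, sign changes and constant shifts, so each score has fluctuations of order at most one, however long the chains are. In addition, two variables that are close both in distance and in value cannot both have a small expected score. The expected scores can then be used as weights in a union bound over all pairs, which accounts for the selection of $\pi(j)$.

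### 4.2 Signal levels of minimal volume

Following the volume criterion of Tardivel et al. [2017], we compare vectors $c$ through their geometric mean $\operatorname{gm}(c)=(\prod_jc_j)^{1/p}$. The best value over all estimators is

$$V_\alpha=\inf\{\operatorname{gm}(c)\mid R(c)\le\alpha\}.$$

Let $(\rho_{ij})$ be the correlation matrix of $\hat\beta^{\rm mle}$, and let $1=\rho_{j,(1)}\ge\dots\ge\rho_{j,(p)}$ be its $j$-th row in decreasing order. Define

$$c_j^*=\operatorname{se}(\hat\beta_j^{\rm mle})\,\kappa_j,\qquad \kappa_j=\sqrt{\log(1/\alpha)}+\max_{1\le k\le p}\sqrt{(1-\rho_{j,(k)})\log(p/k)}. \tag{7}$$

**Theorem 2** *Let $X$ have rank $p$ and let $\alpha\in(0,1/4]$.*

*(i) With $c=800\,c^*$, the estimator $\hat s$ equals $\operatorname{sign}(\beta)$ with probability at least $1-\alpha$ for every $\beta\in\mathcal B(c)$.*

*(ii) Every $c$ with $R(c)\le\alpha$ satisfies $\frac1p\sum_j c_j^*/c_j\le802$.*

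*Consequently, $\operatorname{gm}(c^*)/802\le V_\alpha\le800\operatorname{gm}(c^*)$.*

Computing $c^*$ only requires sorting the rows of the correlation matrix. We evaluate (7), for $p\ge4$, on three examples of the kind considered by Tardivel et al. [2017].

**1) Independent case:** $\kappa_j=\sqrt{\log(1/\alpha)}+\sqrt{\log(p/2)}$.

**2) Equicorrelated case**, with correlation $\rho$: $\kappa_j=\sqrt{\log(1/\alpha)}+\sqrt{(1-\rho)\log(p/2)}$.

**3) Two independent equicorrelated blocks** of size $p/2$, with nonnegative correlations: the formula of case 2 holds in each block with its own correlation, up to an additive term at most $\sqrt{\log 2}$.

## 5 Comparison with multiple testing procedures

A procedure $\hat{\mathcal A}$ strongly controls the FWER at level $\alpha$ if $\mathbb P_\beta(\hat{\mathcal A}\not\subset\mathcal A(\beta))\le\alpha$ for all $\beta\in\mathbb R^p$. Examples are the minimal volume rectangle and the stepdown procedures of Holm [1979] and Romano and Wolf [2005]. The guarantee for our estimator holds only on $\mathcal B(c)$. The next theorem gives the price of the stronger requirement.

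**Theorem 3** *Let $\alpha\in(0,1/4]$.*

*(i) There is a universal constant $C$ with the following property. Let $p\ge3$, let $X$ have rank $p$, let $R(c)\le\alpha$, and put $b=C(\log\log p)\,c$. Then the rectangle $\prod_j(-b_j,b_j)$ has $\mathcal N(0,\Sigma)$-probability at least $1-\alpha$. Hence thresholding at $b$ strongly controls the FWER at level $\alpha$, and recovers the active set on $\mathcal B(2b)$ with probability at least $1-\alpha$.*

*(ii) For infinitely many $p$ there is a design of rank $p$ with both of the following properties.*

- *The constant levels $c_j=300\sqrt{\log(1/\alpha)}$ satisfy $R(c)\le\alpha$.*
- *If a procedure strongly controls the FWER at level $1/4$ and, for some $c$, recovers the active set on $\mathcal B(c)$ with probability at least $3/4$, then $\operatorname{gm}(c)\ge\frac18\log\log p$.*

In particular, for $p\ge3$, the half-widths $b^*$ of the minimal volume rectangle satisfy

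$$V_\alpha/2\le\operatorname{gm}(b^*)\le C(\log\log p)\,V_\alpha .$$

For fixed $\alpha$, the order $\log\log p$ is attained. The rule of Tardivel et al. [2017] is thus within this factor of the best estimator for every design. The loss in part (ii) is shared by all procedures with strong FWER control, whether rectangular or not.

## 6 Conclusions

For designs of rank $p$, the signal strength needed to recover the active set is given, up to universal constants, by the Sudakov functional and a confidence term. It is attained in quadratic time, and formula (7) allocates it among the variables with an optimal geometric mean, again up to a constant. Strong FWER control raises the required strength by a factor whose worst-case order is exactly $\log\log p$.

The constants are large, so these results describe orders of magnitude and do not provide a practical calibration. Our lower bounds use vectors with many non-null coefficients. Under a known sparsity constraint, the upper bounds of Theorems 1 and 2 remain valid but need not be optimal.

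## 7 Appendix 1: construction of least favourable parameters

We write $Z_j=\langle u_j,g\rangle$, where $g\sim\mathcal N(0,Id_p)$, $u_0=0$, and $u_1,\dots,u_p$ is a basis of $\mathbb R^p$. Then $d(i,j)=\|u_i-u_j\|$ and $\sigma_j=\|u_j\|$. For $i,j\ge1$, put $v_j=u_j/\sigma_j$ and $D(i,j)=\|v_i-v_j\|=\sqrt{2(1-\rho_{ij})}$. Expanding the squares gives

$$d(i,j)^2=(\sigma_i-\sigma_j)^2+\sigma_i\sigma_jD(i,j)^2. \tag{8}$$

The construction has two steps. The first is the classical passage from global to local packings [Yang and Barron, 1999].

**Lemma 1** *There exist $\delta>0$ and a $\delta$-separated set $J\subset[\![0,p]\!]$ of diameter at most $4\delta$ such that $\delta^2\log|J|\ge S(c)^2/2$.*

The second step hides a single null coefficient among the indices of $J$.

**Lemma 2** *Let $J$ and $\delta$ be as in Lemma 1. There exist $J'\subset J\setminus\{0\}$ with $|J'|\ge(|J|-1)/16$, and vectors $\beta^{(j)}\in\mathcal B(c)$ for $j\in J'$, such that*

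$$\mathcal A(\beta^{(j)})=[\![1,p]\!]\setminus\{j\}\quad\text{and}\quad \operatorname{KL}\big(\mathbb P_{\beta^{(j)}},\mathbb P_{\beta^{(k)}}\big)\le128/\delta^2\quad\text{for all }j,k\in J'.$$

## 8 Appendix 2: Proofs

We use three standard results, all of which can be found in Boucheron et al. [2013].

- **Gaussian concentration.** If $F$ is $1$-Lipschitz and $x\ge0$, each of the events $\{F(g)\ge\mathbb EF(g)+x\}$ and $\{F(g)\le\mathbb EF(g)-x\}$ has probability at most $e^{-x^2/2}$. We also use $\mathbb P(|\xi|\ge x)\le e^{-x^2/2}$ for $\xi\sim\mathcal N(0,1)$.
- **Fano's inequality.** Given $N\ge2$ distributions with pairwise Kullback–Leibler divergences at most $\Delta$, any rule for identifying the true one has maximal error at least $1-(\Delta+\log2)/\log N$.
- **Dudley's bound.** Since $Z_0=0$, we have $\mathbb E\max_j|Z_j|\le C_0\int_0^{2\sigma(c)}\sqrt{\log M(\delta)}\,d\delta$ for a universal constant $C_0$.

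We abbreviate $S=S(c)$ and $\sigma=\sigma(c)$. Part (i) of Theorem 1 rests on two lemmas. In both, $\beta^*\in\mathcal B(c)$ is fixed and $m_j=\mathbb EH_j$.

**Lemma A** *Each $H_j$ is a $1$-Lipschitz function of $g$. Moreover,*

$$m_j\ge\frac1{2\sigma}-1\qquad\text{and}\qquad|\theta_j|\le\frac12+\sigma m_j.$$

**Proof** We have $W_j=\theta_j+\langle u_j,g\rangle$. Hence $K_{0j}$ and $(1/2-|W_i-W_j|)/d(i,j)$ are $1$-Lipschitz in $g$. If $H_i$ is $1$-Lipschitz, so is $1/d(i,j)-H_i$. Minima and maxima preserve this property, and the first claim follows by induction.

Since $\theta_j=0$ or $|\theta_j|\ge1$, we have $||\theta_j|-1/2|\ge1/2$. Therefore $H_j\ge K_{0j}\ge(1/2-|Z_j|)/\sigma_j$. Taking expectations and using $\mathbb E|Z_j|\le\sigma_j$ gives the lower bound on $m_j$. Finally, $m_j\ge0$ and $\sigma_jm_j\ge\mathbb E|W_j|-1/2\ge|\theta_j|-1/2$. □

**Lemma B** *Assume $\sigma\le1$ and let $N(x)=\#\{j\mid m_j\le x\}$. For every $x\ge4$,*

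$$N(x)\le10\,x\exp(64S^2x^2).$$

**Proof** Let $1\le i<j$ satisfy $m_i\le x$, $m_j\le x$ and $|\theta_i-\theta_j|\le1/4$. Write $d=d(i,j)$. Each of the events $\{H_i\ge x+2\}$, $\{H_j\ge x+2\}$ and $\{|Z_i-Z_j|\ge2d\}$ has probability at most $e^{-2}$. Since $3e^{-2}<1$, there is an outcome for which none of them occurs. For this outcome,

$$x+2>H_j\ge K_{ij}\ge\min\Big\{\frac1{4d}-2,\ \frac1d-x-2\Big\}.$$

Thus $1/d<4x+16\le8x$, an inequality between deterministic quantities.

By Lemma A, the indices with $m_j\le x$ satisfy $|\theta_j|\le x+1/2$. This range is covered by at most $8x+5\le10x$ intervals of length $1/4$. We have just shown that those indices whose values $\theta_j$ fall in the same interval form a $1/(8x)$-separated set. Hence $N(x)\le10x\,M(1/(8x))$, and (2) concludes the proof. □

**Proof (Theorem 1, part (i))** By (4), $\sigma\le1/83$. Put $a=1/(2\sigma)-1$. Then $m_j\ge a\ge40$ for all $j$, and $a\ge0.48/\sigma$. Let $E$ be the event on which, for all distinct $i,j\in[\![1,p]\!]$,

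$$H_j>\frac{m_j}2,\qquad|Z_j|<\frac{\sigma_jm_j}2,\qquad|Z_i-Z_j|<\frac{d(i,j)\,(m_i+m_j)}4. \tag{9}$$

(When $p=1$, only the first two conditions are imposed.)

*Probability of $E$.* Let $Q=\sum_je^{-m_j^2/32}$. Each of the first two conditions in (9) fails with probability at most $e^{-m_j^2/8}$. The third fails with probability at most $e^{-(m_i^2+m_j^2)/32}$. Thus $\mathbb P(E^c)\le2Q+Q^2$. Since $64S^2\le1/64$, Lemma B and an integration by parts give

$$Q=\int_a^\infty N(x)\frac x{16}e^{-x^2/32}dx\le\frac58\int_a^\infty x^2e^{-x^2/64}dx\le\frac58\Big(32a+\frac{1024}a\Big)e^{-a^2/64}\le21\,a\,e^{-a^2/64}.$$

For $a\ge40$ the right-hand side is less than $1$, and

$$\mathbb P(E^c)\le63\,a\,e^{-a^2/64}\le e^{-a^2/100}\le e^{-1/(500\sigma^2)}.$$

*Correctness on $E$.* We show by induction on $j$ that $\hat s_j=\operatorname{sign}(\theta_j)$.

Suppose first that $\pi(j)=0$, which is always the case for $j=1$. By (9),

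$$|Z_j|<\sigma_jH_j=\big||W_j|-1/2\big|.$$

The right-hand side is the distance from $W_j$ to $\{-1/2,1/2\}$. Hence $\theta_j$ and $W_j$ lie in the same component of $\mathbb R\setminus\{-1/2,1/2\}$. Since $\theta_j=0$ or $|\theta_j|\ge1$, the decision is correct.

Suppose now that $\pi(j)=i\ge1$. Then $K_{ij}=H_j>0$, and (6) gives

$$|W_i-W_j|<\frac12\qquad\text{and}\qquad H_i+H_j\le\frac1{d(i,j)}.$$

By (9), $|Z_i-Z_j|<d(i,j)(H_i+H_j)/2\le1/2$. Hence $|\theta_i-\theta_j|<1$. By (5) and the induction hypothesis, $\hat s_j=\hat s_i=\operatorname{sign}(\theta_j)$. □

**Proof (Lemma 1)** Suppose that no such pair $(\delta,J)$ exists. The open balls of radius $2\delta$ centred at the points of a largest $2\delta$-separated set cover $[\![0,p]\!]$. Each has diameter at most $4\delta$. Hence, for all $\delta>0$,

$$\log M(\delta)\le\log M(2\delta)+\frac{S^2}{2\delta^2}.$$

Since $M(\delta)=1$ for large $\delta$, iteration gives $\delta^2\log M(\delta)\le\frac{S^2}2\sum_{k\ge0}4^{-k}=\frac23S^2$ for all $\delta$. This contradicts (2), because $S>0$. □

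**Proof (Lemma 2)** Remove from $J$ the index with $\sigma_j<\delta/2$, if there is one. The remaining values $\sigma_j$ lie in an interval of length $4\delta$. By the pigeonhole principle, there are $r\ge\delta/2$ and a set $J'$ of at least $(|J|-1)/16$ remaining indices on which $\sigma_j\in[r,r+\delta/4]\subset[r,3r/2]$. For distinct $i,j\in J'$, identity (8) gives

$$D(i,j)^2\le\frac{16\delta^2}{r^2}\qquad\text{and}\qquad\sigma_iD(i,j)^2\ge\frac{15\delta^2/16}{3r/2}\ge\frac{\delta^2}{2r}. \tag{10}$$

Let $\lambda=4r/\delta^2$. For $j\in J'$ and $i\in[\![1,p]\!]$, set $\beta_i^{(j)}=c_i\theta_i^{(j)}$, where

$$\theta_i^{(j)}=\mathbb 1_{\{i\notin J'\}}+\lambda\sigma_i-\lambda\langle u_i,v_j\rangle=\mathbb 1_{\{i\notin J'\}}+\frac\lambda2\sigma_iD(i,j)^2.$$

Then $\theta_j^{(j)}=0$. For $i\ne j$ we have $\theta_i^{(j)}\ge1$, by the indicator if $i\notin J'$ and by (10) otherwise. Thus $\beta^{(j)}$ belongs to $\mathcal B(c)$ and has the stated active set.

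Under $\beta^{(j)}$, the sufficient statistic $W$ is the image of $g-\lambda v_j$ by an affine bijection that does not depend on $j$. The divergence between the distributions indexed by $j$ and $k$ is therefore $\lambda^2D(j,k)^2/2$, which is at most $128/\delta^2$ by (10). □

**Proof (Theorem 1, part (ii))** Choose $j$ with $\sigma_j=\sigma$. Let $\theta_j=0$ and $\theta_i=2$ for $i\ne j$, and put $\theta_i'=\theta_i+\langle u_i,u_j\rangle/\sigma^2$ for all $i$. Every coordinate of $\theta'$ is at least $1$. The vectors $\theta$ and $\theta'$ thus correspond to two points of $\mathcal B(c)$ with different active sets. Passing from one to the other shifts $g$ by a vector of norm $1/\sigma$. The Neyman–Pearson lemma gives

$$\alpha\ge R(c)\ge\Phi(-z),\qquad z=1/(2\sigma),$$

where $\Phi$ is the standard normal distribution function. Since $\Phi(-2/3)>1/4$, we have $z\ge2/3$. The function $z\mapsto\Phi(-z)e^{4z^2}$ exceeds $1$ at $2/3$. Beyond this point, its logarithmic derivative is at least $8z-(z+1/z)>0$. Hence $\alpha\ge e^{-4z^2}=e^{-1/\sigma^2}$, which is the bound on $\sigma$. In particular, $\sigma\le1$.

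Suppose that $S>100$, and take $\delta$, $J$ and $J'$ from Lemmas 1 and 2. Since $\delta\le2\sigma\le2$, we have $\log|J|\ge1250$, and so $\log|J'|\ge\frac12\log|J|$. The divergences in Lemma 2 are at most $256\,S^{-2}\log|J|$, and the active set of $\beta^{(j)}$ determines $j$. Fano's inequality gives

$$R(c)\ge1-\frac{512}{S^2}-\frac{\log2}{625}>\frac14,$$

a contradiction. □

**Proof (Corollary 1)** For $t=100\,T$, part (i) of Theorem 1 applies to $tc$ and gives $R(tc)\le\alpha$. Conversely, if $R(tc)\le\alpha$, part (ii) gives $S(c)\le100t$ and $\sigma(c)\sqrt{\log(1/\alpha)}\le t$, so that $T\le101t$. □

**Proof (Theorem 2)** *Part (i).* We first show that $S(c^*)\le8$. For $c=c^*$ we have $\sigma_j=1/\kappa_j\le1$, so only the scales $\delta\le2$ matter.

Take a $\delta$-separated set. Apart from at most one point, it can be split into at most $2/\delta$ classes, in each of which $\sigma_j\in[r,r+\delta/2]\subset[r,2r]$ for some $r\ge\delta/2$. Consider a class with $q\ge2$ points. By (8), two distinct points of the class satisfy $\delta^2\le\delta^2/4+4r^2D(i,j)^2$. Hence $D(i,j)\ge2\eta$, where $\eta=\delta/(5r)$.

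The open $D$-balls of radius $\eta$ around these $q$ points are disjoint subsets of $[\![1,p]\!]$. One of them, centred at $j$ say, has $k\le p/q$ elements. Then $k+1\le2p/q\le p$ and $1-\rho_{j,(k+1)}\ge\eta^2/2$. By (7),

$$\frac1{r^2}\ge\kappa_j^2\ge\frac{\eta^2}2\log\frac q2,\qquad\text{so that}\qquad q\le2e^{50/\delta^2}.$$

It follows that $M(\delta)\le1+(4/\delta)e^{50/\delta^2}\le(6/\delta)e^{50/\delta^2}$. Since $\delta^2\log(6/\delta)\le5$ for $\delta\le2$, we obtain $S(c^*)^2\le55$.

Therefore $S(800c^*)\le1/100$ and $\sigma(800c^*)^{-2}\ge800^2\log(1/\alpha)$. Part (i) of Theorem 1 gives the claim.

*Part (ii).* Let $R(c)\le\alpha$ and put $t_j=c_j/\operatorname{se}(\hat\beta_j^{\rm mle})=1/\sigma_j$. By Theorem 1, $S\le100$ and $t_j\ge\sqrt{\log(1/\alpha)}\ge1$. Thus $c_j^*/c_j\le1+y_j$, where

$$y_j=\frac1{t_j}\max_k\sqrt{(1-\rho_{j,(k)})\log(p/k)}.$$

Fix $y\ge800$. Let $j$ satisfy $y_j>y$, and let $k$ reach the maximum above. We say that $j$ has type $(\ell,m)$, where $\ell,m\ge0$ are the integers such that

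$$2^\ell\le t_j<2^{\ell+1}\qquad\text{and}\qquad2^{-m}<\sqrt{2(1-\rho_{j,(k)})}\le2^{1-m}.$$

The inequality $y_j>y$ gives $\log(p/k)>y^24^{\ell+m}/2$. Consequently,

$$\#\{i\mid D(i,j)\le2^{-m}\}<k<p\exp(-y^24^{\ell+m}/2). \tag{11}$$

Let $\delta=2^{-\ell-m-2}$, and cover $[\![0,p]\!]$ by $M(\delta)$ open $d$-balls of radius $\delta$. We have

$$\log M(\delta)\le160000\cdot4^{\ell+m}\le y^24^{\ell+m}/4.$$

By (8), two indices of type $(\ell,m)$ in the same ball satisfy $D(i,j)\le d(i,j)\sqrt{t_it_j}\le2^{-m}$. Hence (11) bounds the number of indices of this type in each ball. Summing over the balls and over the types,

$$\frac1p\#\{j\mid y_j>y\}\le\sum_{\ell,m\ge0}\exp(-y^24^{\ell+m}/4)\le2e^{-y^2/4}.$$

Integrating in $y$ gives $\frac1p\sum_jy_j\le801$, which proves (ii). The bounds on $V_\alpha$ follow from (i), (ii) and the inequality between arithmetic and geometric means. □

**Proof (Theorem 3)** *Part (i).* By Theorem 1, $S\le100$ and $\sigma\sqrt{\log(1/\alpha)}\le1$. Dudley's bound gives

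$$\mathbb E\max_j|Z_j|\le C_0\int_0^2\min\Big\{\frac{100}\delta,\sqrt{\log(p+1)}\Big\}d\delta\le C_0\Big(1+100\log\big(2\sqrt{\log(p+1)}\big)\Big).$$

The maximum is a $\sigma$-Lipschitz function of $g$. With probability at least $1-\alpha$, it exceeds its expectation by at most $\sigma\sqrt{2\log(1/\alpha)}\le\sqrt2$. This proves (i).

*Part (ii): the design.* Fix $L\ge1$. Consider the rooted tree of depth $L$ in which each vertex of depth $l-1$ has $2^{4^l}$ children. The variables are the leaves. Thus $p=2^{4+16+\dots+4^L}$, and $\log\log p\le L\log4$.

Write $j|l$ for the ancestor of the leaf $j$ at depth $l$, with $j|L=j$. Let $(e_w)$ be an orthonormal family indexed by the vertices, and put

$$x_j=\sum_{l=1}^L2^{-l}e_{j|l},\qquad\Sigma_{ij}=\langle x_i,x_j\rangle.$$

The vectors $x_j$ are linearly independent, so we may take $X=\Sigma^{-1/2}$ and $\Gamma=Id_p$. The vector $\hat\beta^{\rm mle}$ then has the distribution of $(\beta_j^*+\langle x_j,G\rangle)_j$, where $G$ is standard Gaussian on the span of the $e_w$.

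*Upper bound.* Take $c=(1,\dots,1)$. All distances are less than $1$, and two leaves with a common ancestor at depth $l$ are at distance less than $2^{-l}$. For $l\ge1$ and $\delta\in[2^{-l},2^{1-l})$, we thus have $M(\delta)\le1+2^{4^{l+1}/3}$. Hence

$$\delta^2\log M(\delta)\le(16/3+1)\log2<9,$$

so $S(c)\le3$. Also $\sigma(c)\le1$. Part (i) of Theorem 1, applied to $300\sqrt{\log(1/\alpha)}\,c$, gives the first property.

*Lower bound.* Let $\hat{\mathcal A}$ and $c$ be as in the second property. Fix $\eta\in(0,1/2]$, put $J=\{j\mid c_j\le\eta L\}$, and assume that $J$ is not empty. For $j\in J$, define

$$h_j=\frac{c_j}L\sum_{l=1}^L2^le_{j|l},\qquad\beta_i^{(j)}=c_i-\langle x_i,h_j\rangle.$$

Since $\langle x_j,h_j\rangle=c_j$, we have $\beta_j^{(j)}=0$. By FWER control, the event $\{\hat{\mathcal A}=[\![1,p]\!]\}$ has probability at most $1/4$ under each $\beta^{(j)}$. Under $\beta=c$, which belongs to $\mathcal B(c)$, it has probability at least $3/4$.

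Passing from $c$ to $\beta^{(j)}$ amounts to replacing $G$ by $G-h_j$. The total variation distance between $\mathcal N(0,Id)$ and the mixture $|J|^{-1}\sum_{j\in J}\mathcal N(-h_j,Id)$ is therefore at least $1/2$. The chi-square divergence of the mixture from $\mathcal N(0,Id)$ is at least four times the square of this distance, so

$$1\le\frac1{|J|^2}\sum_{i,j\in J}\big(e^{\langle h_i,h_j\rangle}-1\big). \tag{12}$$

Let $l$ be the depth of the last common ancestor of $i$ and $j$. If $l=0$, the corresponding term vanishes. For each $l\ge1$ there are at most $p^22^{-4^l}$ such pairs, and they satisfy $\langle h_i,h_j\rangle\le4\eta^2\cdot4^l/3$. Since $4\eta^2\le1$, convexity gives $e^{\langle h_i,h_j\rangle}-1\le4\eta^2e^{4^l/3}$. Thus (12) implies

$$|J|^2\le4\eta^2p^2\sum_{l\ge1}e^{-4^l(\log2-1/3)}\le\eta^2p^2,$$

because the series is less than $1/4$.

We have shown that, for every $\eta\le1/2$, the proportion of indices with $c_j/L\le\eta$ is at most $\eta$. The empirical distribution of the numbers $c_j/L$ therefore stochastically dominates the uniform distribution on $(0,1/2)$, whose geometric mean is $1/(2e)$. Hence

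$$\operatorname{gm}(c)\ge\frac L{2e}\ge\frac{\log\log p}{2e\log4}\ge\frac18\log\log p.\qquad\square$$

## References

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, 2013.

Cristina Butucea, Mohamed Ndaoud, Natalia A. Stepanova, and Alexandre B. Tsybakov. Variable selection with Hamming loss. The Annals of Statistics, 46(5):1837–1875, 2018.

Ming Gao and Bryon Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990, 2025.

Zheng Gao and Stilian Stoev. Fundamental limits of exact support recovery in high dimensions. Bernoulli, 26(4):2605–2638, 2020.

Sture Holm. A simple sequentially rejective multiple test procedure. Scandinavian Journal of Statistics, 6(2):65–70, 1979.

Pengsheng Ji and Jiashun Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. The Annals of Statistics, 40(1):73–103, 2012.

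Erich L. Lehmann, Joseph P. Romano, and Juliet Popper Shaffer. On optimality of stepdown and stepup multiple test procedures. The Annals of Statistics, 33(3):1084–1108, 2005.

Nicolai Meinshausen, Marloes H. Maathuis, and Peter Bühlmann. Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. The Annals of Statistics, 39(6):3369–3391, 2011.

Mohamed Ndaoud and Alexandre B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. IEEE Transactions on Information Theory, 66(4):2517–2532, 2020.

Joseph P. Romano and Michael Wolf. Exact and approximate stepdown methods for multiple hypothesis testing. Journal of the American Statistical Association, 100(469):94–108, 2005.

Michel Talagrand. Upper and Lower Bounds for Stochastic Processes. Springer, 2014.

Patrick J. C. Tardivel, Rémi Servien, and Didier Concordet. A powerful multiple testing procedure in linear Gaussian model. Preprint, 2017.

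Patrick J. C. Tardivel, Rémi Servien, and Didier Concordet. Powerful multiple testing procedures derived from hyperrectangular confidence regions having a minimal volume. Journal de la Société Française de Statistique, 162(1):2–21, 2021.

Martin J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Transactions on Information Theory, 55(12):5728–5741, 2009.

Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. The Annals of Statistics, 27(5):1564–1599, 1999.
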